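\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\fr}[1]{(\ref{#1})}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic functional deconvolution with unknown separable Gaussian noise: the price of not knowing the covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
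\maketitle

\begin{abstract}
We study functional deconvolution from a single $N\times N$ array whose Gaussian noise has covariance $\Sigma_1\otimes\Sigma_2$, with both factors unknown. The factors need not be stationary, sparse or bounded. We assume that nine tenths of the eigenvalues of each factor lie within a fixed multiple of its smallest one, that the noise level is bounded below, and that the blurred function has mixed smoothness above one. The model contains fractional Brownian sheet noise with long memory, and it has more covariance parameters than observations. We construct a randomized transformation that turns the data, up to a vanishing total variation error, into a Gaussian model with an observed covariance. That covariance is at most a constant multiple of the covariance of generalized least squares. Hence, for every bounded loss, one rule asymptotically matches all the known-covariance minimax risks, up to a constant inflation of the noise. The constant of the reduction cannot be one. For arrays of dimension $r\geq3$ and mixed smoothness above $r/2$, there is no asymptotic loss at all. For a single series, under the same conditions on the noise, no estimator is uniformly consistent.\\

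{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62B15, 62H12}
\end{abstract}

\section{Introduction.}
Let $f$ be an unknown periodic function on $[0,1]^2$ and let $g$ be a known kernel. The data are one array,
\be\label{model}
Y_{il}=q(i/N,\,l/N)+\xi_{il},\quad i,l=1,\dots,N,\qquad q(t,x)=\int_0^1f(u,x)g(t-u,x)\,du .
\ee
We abbreviate this to $Y=\Theta+\xi$. Benhaddou and Liu~(2018) studied this problem for noise generated by a fractional Brownian sheet. The increments of the sheet on the grid have a separable covariance, with one factor for time and one for the profiles. We keep separability and let both factors be unknown. The assumption is stated for arrays of any dimension $r$; model \fr{model} has $r=2$.

\medskip\noindent
{\bf Assumption A.1.} The noise is centered Gaussian with covariance $\Sigma=\Sigma_1\otimes\dots\otimes\Sigma_r$. Each $\Sigma_i$ is a positive definite $N\times N$ matrix, and at most $N/10$ of its eigenvalues exceed $\kappa\lambda_{\min}(\Sigma_i)$, where $\kappa\geq1$ is fixed. We call $\sigma=\lambda_{\min}(\Sigma)^{1/2}$ the noise level.

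\medskip
By Markov's inequality, a factor with $\Sigma_i\succeq aI$ and average variance at most $b$ satisfies the condition with $\kappa=10b/a$. This covers every stationary sequence whose spectral density is bounded below. Examples are fractional Gaussian noise with Hurst index in $[1/2,1)$ and seasonal long memory with poles at unknown frequencies. The condition also holds for the covariance of a random walk, and for the identity plus any nonnegative definite matrix of rank at most $N/10$. The eigenvectors are arbitrary, and the large eigenvalues may be as large as one likes.

Functional deconvolution was introduced by Pensky and Sapatinas~(2009). Benhaddou, Pensky and Picard~(2013) obtained dimension-free rates for its anisotropic version in white noise. Long memory was treated by Wang~(1996, 1997) and Kulik, Sapatinas and Wishart~(2015), and in several directions at once by Benhaddou and Liu~(2018). The thresholds and resolution levels in the last paper require the memory parameters. Benhaddou~(2019, Remark 8) notes that such parameters may be unknown and leaves the data-driven problem aside. For a stationary series, Johnstone and Silverman~(1997) estimate the noise variance level by level. Opsomer, Wang and Yang~(2001) review the general difficulty of telling a trend from correlated noise.

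For a single matrix with unknown row and column covariances the outlook has been discouraging. There are $N(N+1)-1$ covariance parameters and only $N^2$ observations. Efron~(2009) and Hoff~(2016) showed how dependence in one direction can mimic or hide dependence in the other. The positive results of Allen and Tibshirani~(2012), Zhou~(2014) and Hornstein et al.~(2019) estimate the factors by exploiting sparsity of their inverses. The last of these papers, which plugs the estimates into generalized least squares, is the closest to our question. Franks et al.~(2021) estimate unstructured factors with no bound on the condition numbers, but for centered data and given enough replications or enough modes.

Our objective is to find out how much is lost by not knowing $\Sigma$. The benchmark is an oracle who knows it. Under Assumption A.1, with $\sigma$ bounded below and $q$ of mixed smoothness above $r/2$, the answer depends on the dimension of the array.
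\begin{itemize}
\item For $r=1$, the oracle can have white-noise accuracy while no estimator is uniformly consistent without knowledge of $\Sigma$ (Theorem \ref{th:lower}(i)).
\item For $r=2$, ignorance costs at most a constant inflation of the noise, for every bounded loss (Theorems \ref{th:red} and \ref{th:risk}). Some inflation is unavoidable (Theorem \ref{th:lower}(ii)).
\item For $r\geq3$, ignorance costs nothing asymptotically, for every bounded loss (Theorem \ref{th:r}).
\end{itemize}
The comparison is with the minimax risk at each individual $\Sigma$, and the transformations of the data use neither $\kappa$ nor $\sigma$.

The case $r=2$ rests on the following observation. The span of a set of noise columns has a law that does not depend on $\Sigma_2$. Projecting this span out removes the large eigenvalues of $\Sigma_1$. It also removes the conditional mean of all other columns, so the remaining noise is exactly centered, Gaussian and separable. The step can then be repeated in the other direction.

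Several ingredients are borrowed. Adjusting by signal-free controls goes back to Rao~(1967) and underlies the method of Gagnon-Bartsch and Speed~(2012). That a Gaussian sample captures the large eigenvalues is the principle of the range finder of Halko, Martinsson and Tropp~(2011). Adding noise to reach a prescribed covariance is standard in the comparison of Gaussian experiments. Our bound for its estimated version uses Gaussian interpolation in the manner of Chatterjee~(2009).

Section 2 describes the algorithm. Section 3 states the lower and upper bounds. Section 4 treats $r\geq3$, and the proofs are in Section 5.

\section{Estimation Algorithm.}
We write $|\cdot|$ for the Euclidean norm of a vector or an array. For linear maps, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_4}$ are the operator, Frobenius and Schatten-4 norms, and $\preceq$ is the order of quadratic forms. The map $B_1\otimes B_2$ sends a matrix $W$ to $B_1WB_2^T$. Total variation distance between laws is denoted by $\TV$. Constants $C,c$ are absolute, and $C_*,c_*$ depend only on $\kappa$ and $r$. All are positive and may change from line to line.

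\medskip\noindent
{\bf Assumption A.2.} The function $f$ belongs to a class $\cF$ on which the Fourier coefficients of the continuous periodic function $q$ satisfy
\be\label{smooth}
\sum_{\omega\in\mathbb Z^r}w(\omega)^{2s}|\tilde q(\omega)|^2\leq A^2,\qquad w(\omega)=\prod_{i=1}^r(1+|\omega_i|),
\ee
for some fixed $A$ and $s>r/2$.

\medskip
For example, let $r=2$, and let $g_\omega(x)$ be the Fourier coefficients of $g(\cdot,x)$. Suppose that the Sobolev norms $\|g_\omega\|_{H^s}$ are $O((1+|\omega|)^{-\nu})$. Since $H^s$ is an algebra, \fr{smooth} holds on the Besov ball of Benhaddou and Liu~(2018) with smoothness $(s_1,s_2)$ and integrability $\pi$ whenever $1<s<\min(s_1'+\nu,s_2')$. Here $s_i'=s_i+1/2-1/\min(\pi,2)$. The kernel may vary from profile to profile.

The algorithm takes as input a space $\cV$ spanned by $k$ linearly independent product arrays $v_1\otimes\dots\otimes v_r$, where $1\leq k\leq N/10$. Let $E_i$ be the span of their $i$th factors, and let $\Pi$ be the orthogonal projection onto $\cV$. Under Assumption A.2 we always take the sampled products of sines and cosines with frequencies in the hyperbolic cross
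\be\label{cross}
w(\omega)\leq N/(\ln N)^r .
\ee
Then $k\leq C_*N/\ln N$, and the choice does not involve $s$ or $A$.

If $\Theta\in\cV$ and $\Sigma$ is known, the generalized least squares estimator is sufficient. Its covariance is the operator on $\cV$ given by
\be\label{oracle}
\Gamma_\Sigma=\big(\Pi\Sigma^{-1}|_{\cV}\big)^{-1}.
\ee
We now build a substitute for this estimator when $r=2$. Put $m=\lfloor N/4\rfloor$. Bases are chosen as measurable functions of the subspaces that they span. If an inverse below does not exist, the output is defined arbitrarily.

\medskip\noindent
{\bf Step 1.} Choose an orthogonal matrix $(F,F_\perp)$, where $F$ has $m$ columns, all orthogonal to $E_2$. Let the columns of $H$ be an orthonormal basis of $\range(YF)^\perp$. Put $Y'=H^TYF_\perp$.

\medskip\noindent
{\bf Step 2.} Choose an orthogonal matrix $(F',F'_\perp)$ of order $N-m$, where $F'$ has $m$ columns, all orthogonal to $H^TE_1$. Let the columns of $H'$ be an orthonormal basis of $\range(Y'^TF')^\perp$. Put
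\be\label{X}
X=D_1YD_2^T,\qquad D_1=(F'_\perp)^TH^T,\quad D_2=H'^TF_\perp^T .
\ee
Let $D$ be the restriction of $D_1\otimes D_2$ to $\cV$, and let $\cW=D\cV$.

\begin{lemma}\label{lem:proj}
Let Assumption A.1 hold with $r=2$, and let $\Theta\in\cV$. Conditionally on $YF$ and $Y'^TF'$, the array $X$ has law $\cN(D\Theta,\sigma^2T_1\otimes T_2)$ for some matrices $T_1,T_2$. The law of $(D_1,D_2,T_1,T_2)$ does not depend on $\Theta$. With probability at least $1-Ce^{-cN}$,
\be\label{good}
I\preceq T_i\preceq C\kappa I\quad(i=1,2),\qquad \sigma^2(D^*D)^{-1}\preceq C\,\Gamma_\Sigma .
\ee
\end{lemma}

Thus the strong dependence has been moved from the unknown covariance into the observed design $D$. What remains is a well-conditioned unknown covariance, which the next step completes to a multiple of the identity.

\medskip\noindent
{\bf Step 3.} Let $P_i$ be the orthogonal projection onto $D_iE_i$, let $Q_i=I-P_i$, and let $\Pi_\cW$ be the orthogonal projection onto $\cW$. Compute
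\be\label{S}
\begin{gathered}
S_1=P_1XQ_2X^TP_1,\qquad S_2=P_2X^TQ_1XP_2,\qquad S_0=|Q_1XQ_2|^2,\\
\widehat T=S_0^{-1}\,\Pi_\cW(S_1\otimes S_2)|_\cW .
\end{gathered}
\ee
Independently, draw $U$ uniform on $[4,8]$ and a standard Gaussian vector $\zeta'$ in $\cW$. Put $M^2=U\|S_1\|\,\|S_2\|/S_0$, so that $\widehat T\preceq M^2I/4$. The output is
\be\label{output}
\widehat\Theta=D^{-1}\big\{\Pi_\cW X+(M^2I-\widehat T)^{1/2}\zeta'\big\},\qquad \widehat\Gamma=M^2(D^*D)^{-1}.
\ee
One then proceeds as though $\widehat\Theta$ were Gaussian with mean $\Pi\Theta$ and known covariance $\widehat\Gamma$.

\section{Minimax risks and asymptotic optimality.}
We begin with what cannot be done.

\begin{theorem}\label{th:lower}
(i) Let $r=1$, let $N\geq10$ be even, and put $h=((-1)^i)_{i\leq N}$. The two covariances $\Sigma_\pm=I+(h\pm\one)(h\pm\one)^T$ satisfy Assumption A.1 with $\kappa=\sigma=1$. If $\one\in\cV$ and $h\perp\cV$, then $\Gamma_{\Sigma_\pm}\preceq2I$. However, for $\Theta=\vartheta\one$, every estimator satisfies
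\[
\sup_{|\vartheta|\leq1}\ \max_{\Sigma\in\{\Sigma_+,\Sigma_-\}}\Pr\big(|\widehat\vartheta-\vartheta|>1/4\big)\geq1/25 .
\]
(ii) Let $r=2$ and $\kappa\geq4$. Let $\cV$ consist of the constant arrays $\Theta=\vartheta\one\one^T/N$, so that $\Gamma_\Sigma$ is a number. Put $c_\kappa=(1+\sqrt{1+\kappa})/2$. Then, for every $x>0$,
\[
\liminf_{N\to\infty}\ \inf_{\widehat\vartheta}\ \sup_{|\vartheta|\leq N,\ \Sigma}\Pr\Big(|\widehat\vartheta-\vartheta|>x\sqrt{c_\kappa\Gamma_\Sigma}\Big)\geq\Pr\big(|\cN(0,1)|>x\big),
\]
where $\Sigma$ ranges over the covariances that satisfy Assumption A.1 and have $\sigma^2\geq1/\kappa$.
\end{theorem}

The upper bounds use the following notion. We say that $(\widehat\Theta,\widehat\Gamma)$ is a {\it Gaussian reduction with factor $a$ and error $\epsilon$} at $\Sigma$ if there is a random positive definite operator $\Gamma^\circ\preceq a\Gamma_\Sigma$, whose law does not depend on $\Theta$, such that
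\be\label{def}
\TV\Big(\big(\widehat\Theta,\widehat\Gamma\big),\ \big(\Theta+(\Gamma^\circ)^{1/2}\zeta,\ \Gamma^\circ\big)\Big)\leq\epsilon\qquad\mbox{for all }\Theta\in\cV .
\ee
Here $\zeta$ is standard Gaussian in $\cV$ and independent of $\Gamma^\circ$. For $\Theta\notin\cV$, the same bound holds with $\Pi\Theta$ in place of $\Theta$ and with error $\epsilon+|\Theta-\Pi\Theta|/\sigma$. Indeed, the added term bounds the distance between $\cN(\Theta,\Sigma)$ and $\cN(\Pi\Theta,\Sigma)$.

The matrix $\widehat T$ is dependent on the noise that it is meant to complete. Moreover, its Frobenius error can be of order $k/\sqrt N$, which diverges under \fr{cross}. A plug-in argument therefore fails. The next lemma shows that the error cancels to first order, because $\widehat T$ is not part of the output.

\begin{lemma}\label{lem:stein}
Let $G$ be a standard Gaussian vector, and let $L$ be a linear map into $\RR^k$ with $T=LL^*\preceq I/2$. Let $S=S(G)$ be a locally Lipschitz function with values in the symmetric $k\times k$ matrices, with $0\preceq S\preceq I/2$. Suppose that its derivative $J=J(G)$ grows at most polynomially. If $\zeta$ is standard Gaussian and independent of $G$, then
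\[
\TV\big(LG+(I-S)^{1/2}\zeta,\ \cN(0,I)\big)\leq C\big(\|\EE S-T\|_F+\EE\|JL^*\|_F+\EE\|J\|_{S_4}^2\big).
\]
\end{lemma}

\begin{theorem}\label{th:red}
Let $r=2$ and $k\leq N/10$. At every $\Sigma$ satisfying Assumption A.1, the pair \fr{output} is a Gaussian reduction with factor $C\kappa^2$ and error $C_*(k/N+N^{-1/2})$.
\end{theorem}

To state the consequences, let $\ell(f,d)\in[0,1]$ be any loss that is measurable in the decision $d$, and let $\|\cdot\|_\bullet$ be any measurable norm on a space containing $\cF$, such as an $L^p$-norm. Both may depend on $N$. Randomized rules are allowed. For a {\it known} covariance $\Sigma$, define the minimax risk and the minimax radius
\begin{align*}
R(\Sigma)&=\inf_{\tilde d}\ \sup_{f\in\cF}\ \EE_{f,\Sigma}\,\ell(f,\tilde d),\\
\rho_\delta(\Sigma)&=\inf\Big\{\rho:\ \sup_{f\in\cF}{\Pr}_{f,\Sigma}\big(\|\tilde f-f\|_\bullet>\rho\big)\leq\delta\ \mbox{ for some estimator }\tilde f\Big\}.
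\end{align*}

\begin{theorem}\label{th:risk}
Let $r=2$, let Assumption A.2 hold, and fix $\kappa\geq1$ and $\sigma_0>0$. The following statements hold uniformly over all $\Sigma$ that satisfy Assumption A.1 with $\sigma\geq\sigma_0$. The rules $\widehat d$ and $\widehat f$ do not depend on $\Sigma$, $\kappa$ or $\sigma_0$.

(i) There is a rule $\widehat d$ such that, as $N\to\infty$,
\be\label{risk1}
\sup_{f\in\cF}\EE_{f,\Sigma}\,\ell(f,\widehat d)\leq R(C\kappa^2\Sigma)+o(1).
\ee

(ii) Suppose that $\cF\neq\{0\}$ and that $t\cF\subset\cF$ for $0\leq t\leq1$. Fix $0<\delta<\delta'<1/2$. There is an estimator $\widehat f$ such that, for all large $N$,
\be\label{risk2}
\sup_{f\in\cF}{\Pr}_{f,\Sigma}\big(\|\widehat f-f\|_\bullet>C\kappa\,\rho_\delta(\Sigma)\big)\leq\delta' .
\ee
\end{theorem}

\begin{remark}
Consider fractional sheet noise on the grid with fixed Hurst indices in $[1/2,1)$, and a Besov ball covered by Assumption A.2. By \fr{risk2}, the minimax $L^p$ rate in probability is attained, with no extra logarithm, without knowing the Hurst indices or the form of the noise. The reduction is explicit. The final rule in Theorem \ref{th:risk} is a nearly minimax rule for the reduced Gaussian model, and may depend on $\cF$ and on the loss.
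\end{remark}

\begin{remark}
Explicit procedures can be used as well. In the setting of Theorem \ref{th:risk}, let $\beta=\langle b,\Theta\rangle$ with $b\in\cV\setminus\{0\}$, and put $\widehat v=\langle b,\widehat\Gamma b\rangle$. Then $(\langle b,\widehat\Theta\rangle-\beta)/\sqrt{\widehat v}$ is asymptotically standard normal. This gives confidence intervals of asymptotically exact level, which with probability tending to one are at most $C\kappa$ times as long as those of generalized least squares. Given up to $N^2$ such coefficients, apply hard thresholding at $2\lambda$, where $\lambda=(6\widehat v\ln N)^{1/2}$. With probability tending to one, each error is at most $\min(|\beta|,3\lambda)$. These thresholds use neither the smoothness nor the noise parameters.
\end{remark}

\begin{remark}
The reduction does more than estimate the variances of the usual empirical coefficients. If both factors equal $\Sigma_+$, the average of the $Y_{il}$ has variance at least one. Yet $\Gamma_\Sigma\preceq4I$ for the space \fr{cross}, so \fr{output} has white-noise accuracy. Separability is essential here. Theorem \ref{th:lower}(i), applied to the $N^2$ observations as one vector, shows that a non-separable perturbation of rank one can rule out consistency.
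\end{remark}

\begin{remark}
For $\kappa\geq4$, the best factor in Theorem \ref{th:red} lies between $c_\kappa\asymp\sqrt\kappa$ and $C\kappa^2$. In particular, the eigenvalue condition cannot simply be dropped. We do not determine the exact order in $\kappa$, and we do not claim that $s>r/2$ is necessary. The results concern bounded losses and bounds in probability, not moments of unbounded losses.
\end{remark}

\section{The $r$-dimensional case: estimation and asymptotic efficiency.}
Let $r\geq3$. We observe \fr{model} on the grid of $N^r$ points, with $x$ replaced by $(x_1,\dots,x_{r-1})$. Each direction now has about $N^{r-1}$ fibers, many more than the dimension $N$ of its covariance. The projections are used only to weight these fibers, and no information about the signal is projected away.

In direction $i$, choose an orthonormal basis whose first vectors span $E_i$. For $\alpha\subset\{1,\dots,r\}$, let $Y_\alpha$ be the block of $Y$ with coordinates in $E_i$ for $i\in\alpha$ and in $E_i^\perp$ for $i\notin\alpha$. If $\Theta\in\cV$, only the block $\alpha=\{1,\dots,r\}$ contains signal.

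\medskip\noindent
{\bf Step 1.} For $i\neq j$, take $m$ fibers of $Y_\emptyset$ in direction $j$. Their $i$th index runs over its first $m$ values, and each remaining index is fixed at its first value. Let $P_{ij}$ be the orthogonal projection of $E_j^\perp$ onto the orthogonal complement of these fibers. Put $P_{(i)}=\bigotimes_{j\neq i}P_{ij}$.

\medskip\noindent
{\bf Step 2.} Unfold $Y_{\{i\}}$ and $Y_\emptyset$ into matrices $Y_i$ and $X_i$ whose columns are the fibers in direction $i$. Compute the weighted regression and its residual sum of squares,
\[
\widehat B_i=Y_iP_{(i)}X_i^T\big(X_iP_{(i)}X_i^T\big)^{-1},\qquad R_i=(Y_i-\widehat B_iX_i)P_{(i)}(Y_i-\widehat B_iX_i)^T .
\]

\noindent
{\bf Step 3.} With indices taken modulo $r$, put
\[
\widetilde Y=\Big(\bigotimes_{i}[\,I,\,-\widehat B_i\,]\Big)Y,\qquad u_l=\Big|\Big(\bigotimes_jP_{j+l,\,j}\Big)Y_\emptyset\Big|^2,\qquad
\widehat\Lambda=\frac{R_1\otimes\dots\otimes R_r}{u_1\cdots u_{r-1}} .
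\]
The output is
\be\label{outputr}
\widehat\Gamma=\big(\Pi\widehat\Lambda^{-1}|_\cV\big)^{-1},\qquad \widehat\Theta=\widehat\Gamma\,\Pi\widehat\Lambda^{-1}\widetilde Y .
\ee

\begin{theorem}\label{th:r}
Let $r\geq3$ and $k\leq N/10$. At every $\Sigma$ satisfying Assumption A.1, the pair \fr{outputr} is a Gaussian reduction with factor $1+C_*N^{-1/2}$ and error $C_*\sqrt{k/N}$.

Under the remaining assumptions of Theorem \ref{th:risk}, bound \fr{risk1} holds with $R(\Sigma)$ in place of $R(C\kappa^2\Sigma)$, and bound \fr{risk2} holds with $1+C_*N^{-1/2}$ in place of $C\kappa$.
\end{theorem}

\begin{remark}
Thus, under Assumptions A.1 and A.2, exact minimax constants for bounded losses carry over from known to unknown covariance when $r\geq3$. By Theorem \ref{th:lower}(ii), this fails for $r=2$ even when $q$ is constant.
\end{remark}

\section{Proofs.}
We use Gaussian concentration for Lipschitz functions and the following standard facts. In them, $G$ has independent standard Gaussian entries. For (G1)--(G3) see Davidson and Szarek~(2001) and Vershynin~(2018). Fact (G4) follows from Pinsker's inequality, and for (G5) see Chatterjee~(2009).
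\begin{itemize}
\item[(G1)] If $G$ is $n\times n'$ with $n\geq n'$, its singular values lie within $\sqrt{n'}+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
\item[(G2)] $\EE\|B_1GB_2\|\leq\|B_1\|\,\|B_2\|_F+\|B_1\|_F\|B_2\|$.
\item[(G3)] If $G$ has at most $N$ rows and $O$ is symmetric, then $\|GOG^T-\tr(O)I\|\leq C(\sqrt N\|O\|_F+N\|O\|)$ with probability at least $1-2e^{-N}$. This is the Hanson--Wright inequality applied on a net of the sphere.
\item[(G4)] $\TV(\cN(b,S),\cN(b',S'))\leq C\big(|S^{-1/2}(b-b')|+\|S^{-1/2}S'S^{-1/2}-I\|_F\big)$.
\item[(G5)] For $\phi_1,\phi_2$ in the Gaussian Sobolev space of order one, ${\rm Cov}(\phi_1(G),\phi_2(G))=\int_0^1\EE\langle\nabla\phi_1(G_u),\nabla\phi_2(G)\rangle\,du$. Here $G_u=uG+\sqrt{1-u^2}\,G'$, and $G'$ is an independent copy of $G$.
\end{itemize}

\subsection{Proof of the lower bounds.}
{\bf Proof of Theorem \ref{th:lower}.} (i) All eigenvalues of $\Sigma_\pm$ but the largest are equal to one. Write the noise as $\eta+z(h\pm\one)$, where the vector $\eta$ and the scalar $z$ are independent and standard Gaussian. For $\Theta\in\cV$, the estimator $\Pi Y\mp\one h^TY/N$ has error $\Pi\eta\mp\one h^T\eta/N$. Its covariance is $I+\one\one^T/N\preceq2I$, and so $\Gamma_{\Sigma_\pm}\preceq2I$.

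Now let $\vartheta$ be uniform on $[-1,1]$, and choose the sign by a fair coin. The data are a function of $(\eta,z,y)$, where $y=\vartheta\pm z$. Consider the event $\{1/4<|z|\leq1/2,\ |y|\leq1/2\}$, which has probability $\frac12\Pr(1/4<|z|\leq1/2)>0.09$. On it, given $(\eta,z,y)$, the parameter equals $y-z$ or $y+z$ with equal probabilities. These values are more than $1/2$ apart. Hence every estimator errs by more than $1/4$ with probability at least $0.045$.

(ii) After a rotation in each direction, $\Theta=\vartheta e_1e_1^T$. Put $n=N-1$ and $\gamma=4/\kappa\leq1$. Take $\Sigma_2=I$, and let $\Sigma_1$ be the covariance of $(\beta^Tz+\sqrt\gamma\,\eta,\ z)$, where $z\in\RR^n$ and $\eta\in\RR$ are independent and standard Gaussian. Then $\Gamma_\Sigma=\gamma$. The matrix $\Sigma_1$ has $N-2$ eigenvalues equal to one. The other two have product $\gamma$ and sum $1+\gamma+|\beta|^2$. If $|\beta|^2\leq2$, it follows that $\lambda_{\min}(\Sigma_1)\geq1/\kappa$ and that at most one eigenvalue exceeds one. So Assumption A.1 holds.

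Take independent priors $\beta\sim\cN(0,I/n)$ and $\vartheta\sim\cN(0,N)$. The constraints $|\beta|^2\leq2$ and $|\vartheta|\leq N$ hold with probability tending to one. Write the last $n$ rows of $Y$ as $(z_1,G)$, where $G$ is $n\times n$. Given all observations except $Y_{11}$, the vector $\beta$ is Gaussian with covariance $(nI+GG^T/\gamma)^{-1}$. Hence $\xi_{11}$ is conditionally Gaussian with variance
\[
v=\gamma\big\{1+z_1^T(GG^T+n\gamma I)^{-1}z_1\big\}.
\]
The posterior law of $\vartheta$ is therefore Gaussian with variance $(N^{-1}+v^{-1})^{-1}$. Since $z_1$ is independent of $G$, the Marchenko--Pastur law with ratio one shows that the quadratic form converges in probability to $(\sqrt{1+4/\gamma}-1)/2$. So the posterior variance converges to $\gamma c_\kappa$. Among intervals of a given length, the one centered at the posterior mean has the largest posterior probability. This proves the claim. $\Box$

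\subsection{Proof of the upper bounds.}
Both algorithms are equivariant under $Y\mapsto tY$, $t>0$. In the proofs of the reductions we therefore assume that $\lambda_{\min}(\Sigma_i)=1$ for all $i$. We may also assume that $N$ is large. If a claimed error exceeds one, \fr{def} holds trivially with $\Gamma^\circ=\Gamma_\Sigma$.

\begin{lemma}\label{lem:range}
Let $3N/4\leq n\leq N$. Let $\Omega\succeq I$ be an $n\times n$ matrix with at most $N/10$ eigenvalues above $\kappa$, and let $E\subset\RR^n$ have dimension at most $N/10$. Consider an $n\times m$ centered Gaussian matrix with covariance $\Omega\otimes\Omega'$, where $\Omega'$ is any positive definite matrix. Let $P$ be the orthogonal projection onto the orthogonal complement of its range. With probability at least $1-Ce^{-cN}$,
\be\label{range}
P\preceq P\Omega P\preceq C\kappa P,\qquad |Pv|^2\geq c\,v^T\Omega^{-1}v\quad\mbox{for all }v\in E .
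\ee
\end{lemma}
{\bf Proof of Lemma \ref{lem:range}.} The matrix is $\Omega^{1/2}G\,\Omega'^{1/2}$ with $G$ standard Gaussian. Its range is that of $\Omega^{1/2}G$. The inequality $P\preceq P\Omega P$ is clear.

Let $h\in\range(P)$ and $y=\Omega^{1/2}h$, so that $G^Ty=0$. Write $y=y_1+y_2$, where $y_1$ lies in the span of the eigenvectors of $\Omega$ with eigenvalues above $\kappa$, and $y_2$ is orthogonal to that span. Then $|y_2|^2\leq\kappa|h|^2$. The span is deterministic and has dimension at most $N/10$, while $m=\lfloor N/4\rfloor$. By (G1), with the stated probability and for all $h$,
\[
c\sqrt N\,|y_1|\leq|G^Ty_1|=|G^Ty_2|\leq C\sqrt N\,|y_2| .
\]
Thus $h^T\Omega h=|y|^2\leq C\kappa|h|^2$.

Next, since $\Omega\succeq I$,
\[
|Pv|=\min_x\big|\Omega^{1/2}(\Omega^{-1/2}v-Gx)\big|\geq{\rm dist}\big(\Omega^{-1/2}v,\ \range(G)\big).
\]
The space $\range(G)^\perp$ is distributed as the range of an $n\times(n-m)$ standard Gaussian matrix $G'$, and $n-m\geq N/2$. The projection of a vector $y$ onto $\range(G')$ has length at least $|G'^Ty|/\|G'\|$. By (G1), this is at least $c|y|$ for all $y$ in the deterministic space $\Omega^{-1/2}E$. $\Box$

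\medskip\noindent
{\bf Proof of Lemma \ref{lem:proj}.} Since $\Theta F=0$, we have $YF=\xi F$. Gaussian regression gives
\[
\xi F_\perp=(\xi F)B+\xi',\qquad B=(F^T\Sigma_2F)^{-1}F^T\Sigma_2F_\perp .
\]
Here $\xi'$ is independent of $\xi F$ and has covariance $\Sigma_1\otimes\Sigma_2'$, where $\Sigma_2'=(F_\perp^T\Sigma_2^{-1}F_\perp)^{-1}$. By construction $H^T\xi F=0$, so the unknown matrix $B$ drops out. Given $YF$,
\be\label{step}
Y'\sim\cN\big(H^T\Theta F_\perp,\ \Sigma_1'\otimes\Sigma_2'\big),\qquad\Sigma_1'=H^T\Sigma_1H .
\ee
By Lemma \ref{lem:range}, with the required probability, $I\preceq\Sigma_1'\preceq C\kappa I$ and $|H^Tv|^2\geq c\,v^T\Sigma_1^{-1}v$ on $E_1$.

We also have $I\preceq\Sigma_2'\preceq F_\perp^T\Sigma_2F_\perp$. By interlacing, $\Sigma_2'$ has at most $N/10$ eigenvalues above $\kappa$. Since $F_\perp F_\perp^Tv=v$ on $E_2$,
\be\label{info}
(F_\perp^Tv)^T(\Sigma_2')^{-1}(F_\perp^Tv)=v^T\Sigma_2^{-1}v,\qquad v\in E_2 .
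\ee

Conditionally on $YF$, apply the argument leading to \fr{step} to $Y'^T$ and $F'$. This gives the stated conditional law of $X$, with
\[
T_1=\big((F'_\perp)^T(\Sigma_1')^{-1}F'_\perp\big)^{-1},\qquad T_2=H'^T\Sigma_2'H' .
\]
The conditioning variables contain no signal, so the law of $(D_1,D_2,T_1,T_2)$ does not depend on $\Theta$. The matrix $T_1$ inherits the bounds on $\Sigma_1'$, and $|D_1v|=|H^Tv|$ on $E_1$. Apply Lemma \ref{lem:range} with $\Omega=\Sigma_2'$ and $E=F_\perp^TE_2$. It bounds $T_2$ and, by \fr{info}, gives $|D_2v|^2\geq c\,v^T\Sigma_2^{-1}v$ on $E_2$.

Tensor products preserve inequalities between nonnegative quadratic forms. Hence $|D_1WD_2^T|^2\geq c\,\langle W,\Sigma^{-1}W\rangle$ for all $W\in E_1\otimes E_2$. Restricting to $\cV$ proves \fr{good}. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:stein}.} Let $|\phi|\leq1$ be measurable. For $0\preceq S\preceq I/2$, put $\Phi(x,S)=\EE\phi(x+(I-S)^{1/2}\zeta)$, and write $\nabla$ for differentiation in $x$. The heat equation gives $\partial_S\Phi=-\frac12\nabla^2\Phi$. The tensor $\nabla^j\Phi$ is obtained by applying $((I-S)^{-1/2})^{\otimes j}$ to $\EE[\phi(x+(I-S)^{1/2}\zeta)\,{\rm He}_j(\zeta)]$, where ${\rm He}_j$ is the Hermite tensor of order $j$. Bessel's inequality therefore gives the dimension-free bound
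\be\label{herm}
\|\nabla^j\Phi\|_F\leq2^{j/2}\sqrt{j!}\,.
\ee

Let $S_t=T+t(S-T)$ and $\psi(t)=\EE\Phi(LG,S_t)$. Then $\psi(0)=\EE\phi(\zeta)$, while $\psi(1)$ is the expectation of $\phi$ at the vector in the lemma. We have
\[
-2\psi'(t)=\big\langle\EE S-T,\ \EE\nabla^2\Phi(LG,S_t)\big\rangle+\EE\big\langle S-\EE S,\ \nabla^2\Phi(LG,S_t)\big\rangle .
\]
The first term is at most $C\|\EE S-T\|_F$ in absolute value. The derivative of $\nabla^2\Phi(LG,S_t)$ in $G$ is $(\nabla^3\Phi)L-\frac t2(\nabla^4\Phi)J(G)$. By (G5), the second term equals
\[
\int_0^1\EE\Big[\big\langle J(G_u)L^*,\ \nabla^3\Phi\big\rangle-\frac t2\big\langle J(G_u)J(G)^*,\ \nabla^4\Phi\big\rangle\Big]du .
\]
Use \fr{herm} and $\|J(G_u)J(G)^*\|_F\leq\frac12\big(\|J(G_u)\|_{S_4}^2+\|J(G)\|_{S_4}^2\big)$, and recall that $G_u$ has the law of $G$. Integrating over $t$ completes the proof. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:red}.} We may assume that $k\leq c_*N$ for a small $c_*$. Condition as in Lemma \ref{lem:proj}, on an outcome for which \fr{good} holds. The statistics \fr{S} do not depend on $\Theta$, because $D\Theta=P_1(D\Theta)P_2$. So we may take $\Theta=0$ and write $X=T_1^{1/2}GT_2^{1/2}$.

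Then $\Pi_\cW X=LG$ has covariance $T=\Pi_\cW(T_1\otimes T_2)|_\cW$. Put $t_i=\tr(Q_iT_i)$. As $X$ has order at least $N/2$, we have $N/3\leq t_i\leq C_*N$. Moreover,
\[
\EE S_1=t_2P_1T_1P_1,\qquad\EE S_2=t_1P_2T_2P_2,\qquad\EE S_0=t_1t_2,\qquad{\rm Var}(S_0)\leq C_*N^2 .
\]
Define
\[
V=LG+(M^2I-\widehat T)^{1/2}\zeta',\qquad\mu=\frac{\EE\|S_1\|\ \EE\|S_2\|}{t_1t_2},\qquad\widetilde T=\frac{\Pi_\cW(S_1\otimes S_2)|_\cW}{t_1t_2}.
\]

\noindent\underline{\bf Decoupling the noise level.}
Jensen's inequality gives $\mu\geq\max(1,\|T\|)$ and $\EE\|S_i\|\geq N/3$. The function $\|S_1\|^{1/2}=\|P_1XQ_2\|$ is $C\kappa$-Lipschitz in $G$. With (G2), this gives
\[
\EE\|S_1\|\leq C(\kappa t_2+\kappa^2k)\leq C\kappa t_2 .
\]
The same holds for $S_2$ with $t_1$, so $\mu\leq C\kappa^2$. Concentration also gives
\be\label{conc}
\EE\Big|\frac{\|S_i\|}{\EE\|S_i\|}-1\Big|\leq\frac{C_*}{\sqrt N},\qquad
\Pr\big(\|S_i\|>\sqrt2\,\EE\|S_i\|\big)\leq e^{-c_*N},\qquad\EE\|S_i\|^4\leq C_*N^4 .
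\ee
For positive numbers $a,b$ we have $\TV(aU,bU)\leq C\min(1,|\ln(a/b)|)$. Conditionally on $G$, couple $M^2$ optimally with a variable $M_\circ^2$ that has the law of $\mu U$. Then $M_\circ$ is independent of $G$, and $\Pr(M\neq M_\circ)\leq C_*N^{-1/2}$.

Let $\chi$ be the Frobenius projection onto the convex set $\{0\preceq S\preceq M_\circ^2I/2\}$, and put
\[
V_\circ=LG+\big(M_\circ^2I-\chi(\widetilde T)\big)^{1/2}\zeta' .
\]
If $M=M_\circ$, then $\chi(\widehat T)=\widehat T$. Since $\chi$ is a contraction,
\[
\|\widehat T-\chi(\widetilde T)\|_F\leq\|\widehat T-\widetilde T\|_F\leq M_\circ^2\sqrt k\,\big|1-S_0/(t_1t_2)\big| .
\]
Applying (G4) conditionally on $(G,M,M_\circ)$ yields
\be\label{first}
\TV\big((V,M),(V_\circ,M_\circ)\big)\leq C_*\big(N^{-1/2}+\sqrt k/N\big).
\ee
From now on $M_\circ$ is fixed; note that $M_\circ\geq2$ and $T\preceq M_\circ^2I/4$. We apply Lemma \ref{lem:stein} to $V_\circ/M_\circ$. Let $J$ be the derivative of $\widetilde T$ in $G$. Almost everywhere, the derivative of $\chi(\widetilde T)$ is $J$ followed by a contraction. It therefore suffices to bound the bias and the two norms involving $J$.

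\medskip\noindent\underline{\bf The bias.}
By Wick's formula,
\[
\EE(S_1\otimes S_2)=\EE S_1\otimes\EE S_2+2\,(P_1T_1Q_1T_1P_1)\otimes(P_2T_2Q_2T_2P_2).
\]
Thus $\|\EE\widetilde T-T\|\leq C_*N^{-2}$. Also, $\chi(\widetilde T)=\widetilde T$ unless $\|S_1\|\,\|S_2\|>2\mu t_1t_2$. By \fr{conc} and the Cauchy--Schwarz inequality,
\be\label{bias}
\|\EE\chi(\widetilde T)-T\|_F\leq C_*\sqrt k\,N^{-2}.
\ee

\noindent\underline{\bf The Schatten norm of $J$.}
Let $W_1,\dots,W_k$ be an orthonormal basis of $\cW$. Put $K=\sum_aW_aW_a^T$, so that $\tr K=k$. For any square matrix $B$, define $\cA(B)=\Pi_\cW(B\otimes S_2)|_\cW$. Then
\[
\|\cA(B)\|_F^2\leq\sum_a|BW_aS_2|^2\leq\|S_2\|^2\,\|BK^{1/2}\|_F^2 .
\]
Since $\cA(B)^*=\cA(B^T)$, it follows that
\be\label{A}
\|\cA(B)\|_F\leq\|S_2\|\min\big(\|BK^{1/2}\|_F,\ \|K^{1/2}B\|_F\big).
\ee
Work in an eigenbasis of $K$, with eigenvalues $K_i$. Split $B$ into its entries $B_{ij}$ with $K_j\leq K_i$ and the rest. Applying one bound in \fr{A} to each part gives
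\[
\|\cA(B)\|_F^2\leq2\|S_2\|^2\sum_{i,j}\min(K_i,K_j)B_{ij}^2 .
\]
So $\cA^*\cA$ is dominated by a diagonal operator, and
\[
\|\cA\|_{S_4}^4\leq4\|S_2\|^4\sum_{i,j}\min(K_i,K_j)^2\leq4\|S_2\|^4\sum_{i,j}K_iK_j=4\|S_2\|^4k^2 .
\]
Let $J_1$ be the derivative of $S_1$ in $G$, so that $\|J_1\|\leq C_*\|S_1\|^{1/2}$. The derivative $J$ is the sum of $\cA J_1/(t_1t_2)$ and the term with the two directions exchanged. By \fr{conc},
\be\label{four}
\EE\|J\|_{S_4}^2\leq C_*kN^{-4}\,\EE\big(\|S_2\|^2\|S_1\|+\|S_1\|^2\|S_2\|\big)\leq C_*k/N .
\ee

\noindent\underline{\bf The dependence term.}
Moving $G$ in the direction $L^*W_a=T_1^{1/2}W_aT_2^{1/2}$ moves $X$ in the direction $W_a'=T_1W_aT_2$, and $|W_a'|\leq C_*$. Hence $J_1L^*W_a=B_a+B_a^T$, where $B_a=P_1XQ_2W_a'^TP_1$. By \fr{A} and $K^{1/2}P_1=K^{1/2}$,
\[
\|\cA(B_a+B_a^T)\|_F\leq2\|S_2\|\,\|K^{1/2}XQ_2W_a'^T\|_F .
\]
The last norm has second moment $\tr(KT_1)\tr(W_a'Q_2T_2Q_2W_a'^T)\leq C_*k$. Sum over the $k$ values of $a$, use the Cauchy--Schwarz inequality, and treat the other direction in the same way. This gives
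\be\label{three}
\EE\|JL^*\|_F\leq C_*k/N .
\ee

By \fr{bias}, \fr{four}, \fr{three} and Lemma \ref{lem:stein}, the conditional law of $V_\circ$ is within $C_*k/N$ of $\cN(0,M_\circ^2I)$. Put $\Gamma^\circ=M_\circ^2(D^*D)^{-1}$ when \fr{good} holds, and $\Gamma^\circ=\Gamma_\Sigma$ otherwise. Since $M_\circ^2\leq8\mu$, we have $\Gamma^\circ\preceq C\kappa^2\Gamma_\Sigma$. Now \fr{def} follows from \fr{output}, \fr{first} and Lemma \ref{lem:proj}. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:risk}.} We argue for any $r\geq2$ and any Gaussian reduction with factor $a\geq1$ and error $o(1)$.

First we bound the truncation error. Let $K_N=N/(\ln N)^r$, and let $q_>$ be the part of the Fourier series of $q$ with $w(\omega)>K_N$. By the discrete Parseval identity and the Cauchy--Schwarz inequality, the mean of $q_>^2$ over the grid is at most
\[
A^2\max_{\omega_0}\sum_{\omega\equiv\omega_0\ ({\rm mod}\ N),\ \ w(\omega)>K_N}w(\omega)^{-2s}.
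\]
The representative in $(-N/2,N/2]^r$ contributes at most $K_N^{-2s}$ to the sum. The other terms contribute $O(N^{-2s})$, because $w$ is a product and $2s>1$. Since $s>r/2$,
\[
\tau_N:=\sup_{f\in\cF}|\Theta-\Pi\Theta|/\sigma_0=O\big(N^{r/2-s}(\ln N)^{rs}\big)\to0 .
\]

Let $\cG(\Gamma)$ be the experiment $\{\cN(\Pi\Theta,\Gamma):f\in\cF\}$, with minimax risk $\bar R(\Gamma)$ and radius $\bar\rho_\delta(\Gamma)$. Suppose that $\Gamma\preceq b\Gamma_\Sigma=\Gamma_{b\Sigma}$ with $b\geq1$. Someone who knows $\Sigma$ can add noise to pass from $\cG(\Gamma)$ to $\cG(\Gamma_{b\Sigma})$. Adding an independent generalized least squares residual then produces an array with law $\cN(\Pi\Theta,b\Sigma)$. This law is within $\tau_N$ of $\cN(\Theta,b\Sigma)$. Therefore
\be\label{compare}
\bar R(\Gamma)\leq R(b\Sigma)+\tau_N,\qquad\bar\rho_{\delta+\tau_N}(\Gamma)\leq\rho_\delta(b\Sigma).
\ee
The left-hand sides, and rules that nearly attain them, do not involve $\Sigma$.

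To avoid measurable selection, fix a dense sequence of positive definite operators on $\cV$. Let $\Gamma'$ be its first member with $\widehat\Gamma\preceq\Gamma'\preceq(1+1/N)\widehat\Gamma$, and add conditionally independent $\cN(0,\Gamma'-\widehat\Gamma)$ noise to $\widehat\Theta$. Up to total variation $o(1)$, we then have an observation from $\cG(\Gamma')$. Here the law of $\Gamma'$ does not depend on $f$, and $\Gamma'\preceq b\Gamma_\Sigma$ with $b=a(1+1/N)$.

For (i), apply a rule whose maximal risk in $\cG(\Gamma')$ is at most $\bar R(\Gamma')+1/N$, and use \fr{compare}.

For (ii), fix $\delta''\in(\delta,\delta')$. The radius $\bar\rho_{\delta''}(\Gamma')$ is positive, as one sees by comparing $0$ with a small multiple of a nonzero member of $\cF$. Apply an estimator that attains $(1+1/N)\bar\rho_{\delta''}(\Gamma')$ at level $\delta''$. For large $N$ we have $\delta+\tau_N\leq\delta''$, so \fr{compare} applies. Finally, $\rho_\delta(b\Sigma)\leq\sqrt b\,\rho_\delta(\Sigma)$, since dividing the data by $\sqrt b$ replaces $f$ by $f/\sqrt b\in\cF$. Theorem \ref{th:red} gives $a=C\kappa^2$, and both claims follow. $\Box$

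\medskip\noindent
{\bf Proof of Theorem \ref{th:r}.} Let $\Theta\in\cV$. With respect to $E_i\oplus E_i^\perp$, write
\[
\Sigma_i=L_iL_i^T,\qquad L_i=\begin{pmatrix}\Lambda_i^{1/2}&B_iA_i^{1/2}\\0&A_i^{1/2}\end{pmatrix}.
\]
Here $A_i$ is the compression of $\Sigma_i$ to $E_i^\perp$, and $\Lambda_i$ is its Schur complement. Put $\Lambda=\bigotimes_i\Lambda_i$. Then $\Lambda^{-1}$ is the compression of $\Sigma^{-1}$ to $\bigotimes_iE_i$, and so $\Gamma_\Sigma^{-1}=\Pi\Lambda^{-1}|_\cV$.

Write $\xi=(\bigotimes_iL_i)Z$, where $Z$ is standard Gaussian with independent blocks $Z_\alpha$. Let $Z_i$ and $G_i$ be the unfoldings of $Z_{\{i\}}$ and $Z_\emptyset$ in direction $i$. Define
\[
O_{ij}=A_j^{1/2}P_{ij}A_j^{1/2},\qquad O_i=\bigotimes_{j\neq i}O_{ij},\qquad H_i=O_iG_i^T(G_iO_iG_i^T)^{-1}.
\]
These are functions of $Z_\emptyset$. With $A_{(i)}=\bigotimes_{j\neq i}A_j$, we have $X_i=A_i^{1/2}G_iA_{(i)}^{1/2}$ and $Y_i=B_iX_i+\Lambda_i^{1/2}Z_iA_{(i)}^{1/2}$. Substitution gives
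\be\label{algebra}
[\,I,-\widehat B_i\,]L_i=\Lambda_i^{1/2}[\,I,-Z_iH_i\,],\qquad R_i=\Lambda_i^{1/2}Z_iO_i'Z_i^T\Lambda_i^{1/2},\qquad O_i'=O_i-H_iG_iO_i .
\ee
The bounds in the next two paragraphs hold outside an event of probability $C_*e^{-c_*N}$.

\medskip\noindent\underline{\bf The regressions.}
By interlacing, $A_j$ satisfies the hypotheses of Lemma \ref{lem:range}. Hence the nonzero eigenvalues of $O_{ij}$ lie in $[1,C\kappa]$, and there are at least $0.65N$ of them.

Let $a_l=A_l^{1/2}e_1$, where $e_1$ is the first basis vector of $E_l^\perp$, and put $\cM_i=\bigotimes_{l\neq i}a_l^\perp$. Since $r\geq3$, the fibers that define $P_{ij}$ have their $l$th index fixed at its first value for some $l\notin\{i,j\}$. Therefore $O_i$ is independent of the restriction of $G_i$ to $\cM_i$. The matrix $O_i$ dominates the orthogonal projection onto $\range(O_i)\cap\cM_i$, a space of dimension at least $(N/2)^{r-1}$. Conditioning on $O_i$ and using (G1), we get $G_iO_iG_i^T\succeq c_*N^{r-1}I$. Since $H_i^TH_i\preceq\|O_i\|(G_iO_iG_i^T)^{-1}$,
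\be\label{H}
\|H_i\|^2\leq C_*N^{1-r},\qquad\|H_i\|_F^2\leq C_*N^{2-r},\qquad\|Z_iH_i\|^2\leq C_*N^{2-r}.
\ee
The last bound uses (G1) conditionally on $Z_\emptyset$, since $H_i$ has rank at most $N$ and $Z_i$ has at most $N$ rows. We also have $|Z_\emptyset|^2\leq CN^r$.

\medskip\noindent\underline{\bf The covariance estimate.}
We have $0\preceq O_i'\preceq O_i$, and the difference has rank at most $N$. Also $\tr O_i\geq c_*N^{r-1}$. By (G3),
\[
\|Z_iO_i'Z_i^T/\tr O_i-I\|\leq C_*N^{-1/2}.
\]
Next, $\sqrt{u_l}=|(\bigotimes_jO_{j+l,j}^{1/2})Z_\emptyset|$. All the $O_{ij}$ are functions of the component of $Z_\emptyset$ orthogonal to $a_1^\perp\otimes\dots\otimes a_r^\perp$. This component has dimension at most $rN^{r-1}$. Replacing it by an independent copy gives a standard Gaussian array $Z'$ that is independent of the $O_{ij}$ and satisfies $|Z'-Z_\emptyset|\leq C_*N^{(r-1)/2}$. Concentration applied to $Z'$ gives
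\[
\Big|\sqrt{u_l}-\prod_j(\tr O_{j+l,j})^{1/2}\Big|\leq C_*N^{(r-1)/2},
\]
and the product is at least $c_*N^{r/2}$. Since $\prod_{l=1}^{r-1}\prod_j\tr O_{j+l,j}=\prod_i\tr O_i$, the unknown traces cancel in $\widehat\Lambda$. Thus
\be\label{Delta}
\Delta:=\Lambda^{-1/2}\widehat\Lambda\Lambda^{-1/2}-I\qquad\mbox{satisfies}\qquad\|\Delta\|\leq C_*N^{-1/2}.
\ee
In particular, $\widehat\Gamma\preceq(1+C_*N^{-1/2})\Gamma_\Sigma$. Let $\mathcal E$ be the event on which \fr{H}, \fr{Delta} and the bound on $|Z_\emptyset|$ hold. It is determined by the blocks $Z_\alpha$ with $|\alpha|\leq1$, where $|\alpha|$ denotes cardinality.

\medskip\noindent\underline{\bf The conditional law of the estimator.}
By \fr{algebra},
\[
\Lambda^{-1/2}(\widetilde Y-\Theta)=Z_{\{1,\dots,r\}}+b,\qquad b=\sum_{|\alpha|<r}b_\alpha,
\]
where $b_\alpha$ is obtained from $Z_\alpha$ by applying $-Z_jH_j$ in each direction $j\notin\alpha$. Let $\Pi'$ be the orthogonal projection onto $\cV'=\Lambda^{-1/2}\cV$. Let $\widehat\Pi$ be the projection onto $\cV'$ that is orthogonal for the inner product given by $(I+\Delta)^{-1}$. On $\mathcal E$ we have $\|\widehat\Pi-\Pi'\|\leq C_*N^{-1/2}$, and
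\[
\Lambda^{-1/2}(\widehat\Theta-\Theta)=\widehat\Pi Z_{\{1,\dots,r\}}+\widehat\Pi b .
\]
Given all blocks with $|\alpha|<r$, this vector has law $\cN(\widehat\Pi b,\widehat\Pi\widehat\Pi^*)$. In the same coordinates, the reported covariance $\widehat\Gamma$ is $\widehat\Pi(I+\Delta)\widehat\Pi^*$. Both covariances are within $C_*N^{-1/2}$ of the identity of $\cV'$ in operator norm. By (G4), on $\mathcal E$ the conditional law of $\widehat\Theta$ is within $C_*(|\widehat\Pi b|+\sqrt{k/N})$ of $\cN(\Theta,\widehat\Gamma)$. It remains to show that
\be\label{last}
\EE\big[\,|\widehat\Pi b_\alpha|^2;\ \mathcal E\,\big]\leq C_*k/N\qquad\mbox{for }|\alpha|<r .
\ee

If $2\leq|\alpha|<r$, the block $Z_\alpha$ is independent of $\mathcal E$, $\widehat\Pi$ and all the $Z_jH_j$. Given these, $b_\alpha$ is centered. By \fr{H}, its covariance is at most $C_*N^{-1}I$. Since $\widehat\Pi$ has rank $k$, \fr{last} follows.

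If $|\alpha|\leq1$, condition on a value of $Z_\emptyset$ for which the bounds on $H_i$ and $|Z_\emptyset|$ hold. The entries of $b_\alpha$ are multilinear in the independent rows of $Z_1,\dots,Z_r$, so they are centered and uncorrelated. Their common variance is $\prod_{j\neq i}\|H_j\|_F^2$ if $\alpha=\{i\}$, and $|(\bigotimes_jH_j)Z_\emptyset|^2$ if $\alpha=\emptyset$. In both cases it is at most $C_*N^{-(r-1)(r-2)}$. There are at most $k^r$ entries, and on $\mathcal E$,
\[
|\widehat\Pi b_\alpha|^2\leq2|\Pi'b_\alpha|^2+C_*N^{-1}|b_\alpha|^2 .
\]
The expectation in \fr{last} is therefore at most $C_*(k+k^r/N)N^{-(r-1)(r-2)}\leq C_*k/N$. Taking $\Gamma^\circ=\widehat\Gamma$ on $\mathcal E$, and $\Gamma^\circ=\Gamma_\Sigma$ elsewhere, proves the reduction.

The claim about \fr{risk2} follows from the proof of Theorem \ref{th:risk}. In that proof the inflation factor is now $1+C_*N^{-1/2}$. By (G4), such a factor changes every law in $\cG(\Gamma_\Sigma)$ by at most $C_*\sqrt{k/N}=o(1)$. Hence $\bar R(\Gamma')\leq\bar R(\Gamma_\Sigma)+o(1)\leq R(\Sigma)+o(1)$, which is the claim about \fr{risk1}. $\Box$

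\end{document}
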